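# Separating Graph based from Tree based Maximum Inner-Product Search: An Exponential Gap on Boolean Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—It has been suggested that tree based Maximum Inner-Product Search trails graph based search only because the right tree has not been found. For the standard ways of searching a tree, we show that the gap can be inherent. We construct datasets of $n$ points in polylogarithmic dimension $d$ on which greedy search of the plain inner-product neighbor graph, of degree $O(\log^2 n)$, answers every query in $\{\pm1\}^d$ exactly with polylogarithmically many inner products. On the same data and one distribution of such queries, for any fixed $\gamma>0$, a tree of any prescribed quasi-polynomial size and height $n^{o(1)}$ must read $n^{1-\gamma}$ bits in expectation to find a $0.9$-approximate answer with constant probability. This assumes that the decision to enter a node depends only on the query and on the path leading to that node. It allows arbitrary tests, replication and multi-path search, and so covers forests, hash tables and inverted files. We also show that best-first branch-and-bound, with any stopping rule, must open $n^{1-\gamma}$ nodes if the tree has size $n^{2-\Omega(1)}$, height $n^{o(1)}$ and $n^{o(1)}$ bits per node. The lower bounds are unconditional. The datasets and the query distribution are synthetic.**

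***Index Terms*—Maximum Inner-Product Search, tree index, similarity graph, lower bound.**

## I. Introduction

Given a point set $P\subset\mathbb R^d$ and a query $q$, Maximum Inner-Product Search (MIPS) asks for a point $p\in P$ maximizing $\langle q,p\rangle$. Indexes for it are built from trees, locality sensitive hashing (LSH), similarity graphs or quantization. Trees have the weakest reputation of the four.

Ma, Li and Zhang [1] attributed this reputation to the particular trees that had been tried. In their experiments the LRUS-CoverTree beat a leading LSH method, although it did not reach the recall of graph based methods. Their position raises a question that experiments cannot settle: *if a dataset has a fast search graph, must it also have a fast tree?*

A graph search of $T$ steps can be unrolled into a tree, but the size of that tree is exponential in $T$. One might hope that backtracking, replication and sharper bounds allow a much smaller tree. We exhibit datasets on which they do not. Our contributions are as follows, where $\gamma\in(0,1)$ is any constant.

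1. We construct datasets in polylogarithmic dimension on which greedy search is exact for **every** query in $\{\pm1\}^d$. It takes at most $T=\operatorname{polylog} n$ steps, from $O(\log^2 n)$ fixed entry points. The graph simply links each point to the $O(\log^2 n)$ points having the largest inner product with it.

2. We give a distribution of such queries that defeats every tree with at most $2^{\gamma T/7}$ nodes and $n^{\gamma/2}$ levels. If the search reads at most $n^{1-\gamma}$ bits in expectation, it finds a $0.9$-approximate answer with probability $o(1)$. The search may follow many paths and use arbitrary tests, provided that each decision depends only on the query and the current root path. The size bound is optimal up to the constant in the exponent.

3. We prove the analogous bound for best-first branch-and-bound, the type of search used in [1], with any stopping rule. Here the tree may have $n^{2-\gamma}$ nodes, $n^{\gamma/10}$ levels and $n^{\gamma/10}$ bits per node.

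The lower bounds hold for $k=1$ and with all inner products nonnegative, as the approximate problem of [1] requires. They concern specially constructed data and do not contradict the experiments of [1]. They do not cover arbitrary exchange of information between branches, since that would allow a tree to run the graph search itself.

Section II discusses related work, and Section III defines the search models. Section IV constructs the datasets. Section V analyzes graph search. Section VI proves the lower bounds and the separation theorem. Section VII concludes.

## II. Related Works

Trees for MIPS include cone trees [2], cover trees [3], randomized partition trees [4] and the LRUS-CoverTree [1]. Graphs built directly on inner products were introduced by Morozov and Babenko [5].

Existing analyses of graph search treat random data [6], [7] or data of low doubling dimension [8]. Trees or hashing also have guarantees in these settings. Daliri et al. [9] recently proved a separation in the direction opposite to ours. On some high-dimensional inputs, every graph on the data points needs linear search time for approximate Euclidean nearest neighbors, whereas LSH is sublinear. Khanna, Padaki and Waingarten [10] learn halfspace trees for a given query distribution and leave graph based classes as a direction for future work. We know of no earlier result in which a graph provably beats all trees of a general class.

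Pestov [11] proved lower bounds for exact metric trees on random data. Andoni, Croitoru and Pătrașcu [12] and Pătrașcu [13] bounded decision trees with arbitrary short predicates through asymmetric communication complexity. A decision tree follows a single path. Andoni and Razenshteyn [14] bounded data-dependent hashing with short descriptions, and Andoni et al. [15] bounded data-independent list-of-points structures. Our model allows both data dependence and many paths. In addition, our hard instances must be easy for graphs.

Several ingredients are borrowed. The underlying search problem is a version of the pebbling principle, which separates tree-like from general resolution [16], [17]. Queries encode sets in the manner of a Bloom filter [18]. Lemma 4 is the density-restoring partition of Göös, Pitassi and Watson [19], with a density parameter that grows along the tree. Lemma 5 is a small-set expansion estimate, of the kind used for near neighbor lower bounds in [20], and its proof uses the entropy argument of [21].

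**TABLE I: List of symbols**

| notation | explanation |
|---|---|
| $T$, $W$ | number and width of the layers after the source |
| $a_v$, $w$ | key of vertex $v$, and its number of nonzero entries |
| $M=1.4w$ | largest possible score |
| $\mathcal D_t$ | queries encoding a random path of length $t$ |
| $\tau_1,\dots,\tau_R$ | layers at which the path is cut |
| $\sigma_u$ | string stored at tree node $u$ |
| $N$, $h$, $L$ | bounds on tree size, number of levels and cost |

## III. Preliminaries

**MIPS.** A dataset is an indexed list of $n$ points. Ties are allowed, and any maximizer of $\langle q,p\rangle$ is an exact answer. A point $p$ is an *$\epsilon$-approximate answer* if $\langle q,p\rangle\ge\epsilon\max_{p'}\langle q,p'\rangle$. A query is *Boolean* if it lies in $\{\pm1\}^d$. Multiplying a query by a positive number does not change its answers.

**Graph search.** The *$\Delta$-MIPS graph* links each point to the $\Delta$ other points that have the largest inner product with it. *Greedy search* starts at the best point of a fixed entry set. It moves to the best out-neighbor as long as this strictly increases the inner product with $q$.

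**Tree search.** We place no restriction on how a tree is built or on what its strings mean.

**Definition 1** (tree index). *A tree index is an ordered rooted tree. Each node $u$ holds at most one data point and stores a binary string $\sigma_u$, which specifies, among other things, its number of children. The* address *of $u$ is the sequence of child numbers leading to it. The* view *of $u$ consists of its address and the strings of its proper ancestors.*

**Definition 2** (selective search). *A selective rule is any function that maps a query and a view to "visit" or "skip". The root is always visited. Another node is visited if its parent is visited and the rule says "visit". The search* finds *all points held by visited nodes. Its* cost *is $\sum_{u\text{ visited}}(1+|\sigma_u|)$.*

Computation and skipped children are free, and many nodes may hold the same point. A forest becomes one tree after a root is added. An LSH index has levels for tables, buckets and points. Its hash functions may depend on the data, and it may probe many buckets. An inverted file stores its centroids at the root and its lists below. With real numbers stored to finite precision, all these are instances of Definition 2.

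Branch-and-bound also uses a shared queue and the best value found so far. It needs a second definition.

**Definition 3** (priority search). *A priority rule maps a query and a view to a priority, from any totally ordered set, and to a bound $U$. The bound must be at least the inner product of $q$ with every point held in the node's subtree; $U=\infty$ is allowed.*

*The search opens the root. The* frontier *consists of the unopened children of opened nodes. The search repeatedly opens the frontier node of highest priority, breaking ties by address, and finds the point held there. For a fixed $\epsilon\in[0.9,1]$, it may prune any frontier node for which $\epsilon U$ is at most the best inner product found so far. It may stop at any time.*

This includes depth-first and best-first search. It includes the search of [1] with valid sector bounds, once each node is split into one node per test. The sibling bound of [1] is never triggered on our queries, because they have cosine at most $2/\sqrt d$ with every point.

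Rules may depend on $n$ and $d$, but they are fixed before the dataset. This loses little. There is a universal rule that executes a program stored at the root, so a dataset that is hard for this rule is hard for all computable rules with short programs.

## IV. The Hard Datasets

### A. The idea behind the construction

Take a layered directed graph, and give every vertex a random key. A query hides the keys of one path from the source. Its best data point corresponds to the last vertex of that path.

Testing one key against the query is easy, but finding a matching key among many is hard. Graph search never has to do the latter. At each vertex it tests two successors and moves on, and it forgets how it arrived.

A tree cannot forget in this way, because each node has only one root path. Either the tree has a separate node for a large number of histories, or at some point it loses the path and must guess where the path continues.

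### B. The structure of the datasets

Fix an integer $c\ge1$, and let $b$ be a sufficiently large integer. Put

$$W=2^b,\quad R=b^c,\quad T=2Rb,\quad w=20b,\quad r=\lceil\log_2 b\rceil,\quad g=2^{r+1}wT^2.$$

In particular, $T\le W$ and $g\ge2^{24}$.

**Vertices.** Layer $0$ contains only the source $v_0=(0,0^b)$. For $1\le t\le T$, layer $t$ is $\{t\}\times\{0,1\}^b$. For $t<T$, the vertex $(t,y_1\cdots y_b)$ has arcs to its two *successors* $(t+1,y_2\cdots y_bz)$, where $z\in\{0,1\}$. Every in-degree is at most two.

**Keys.** There is one block of coordinates for each layer $0,\dots,T$. A block consists of $w$ groups of $g$ coordinates. A *literal* is a standard basis vector or its negative. A Boolean query *satisfies* a literal $\ell$ if $\langle q,\ell\rangle=1$.

The *key* $a_v$ of a vertex in layer $t$ is a sum of $w$ literals, one from each group of block $t$. All literals are chosen uniformly and independently. A query *marks* $v$ if it satisfies every literal of $a_v$.

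**Points.** Put $M=1.4w$. The dataset has five kinds of points.

1. For each arc $v\to v'$ into layer $t$, the *arc point* $\frac12\left(1+\frac{t}{Tw}\right)(a_v+a_{v'})$.
2. For each vertex $v$ below layer $T$, the $w^2$ *stop points* $a_v-\frac w5(\ell+\ell')$. Here $\ell$ is a literal of the first successor's key and $\ell'$ is a literal of the second's.
3. For each vertex $v$ in layer $T$, the *final point* $1.4a_v$.
4. For each literal $\ell$ of $a_{v_0}$, the *exit point* $-M\ell$.
5. *Padding points* $\lambda a_v$, with distinct $\lambda\in[\frac12,1)$.

The *bundle* $B(v)$ consists of the arc points of arcs incident to $v$, together with the stop, final and padding points of $v$. We add padding so that every bundle has exactly $w^2+4$ points.

Finally, append one coordinate of value $M$ to every point. Then

$$d=(T+1)wg+1=O(b^{3c+6}),\qquad W\le n\le Wb^{O(1)}.$$

The last coordinate shifts all inner products with a given query equally. It also shifts all inner products between data points equally. We therefore suppress it, and call the inner product over the other coordinates the *score*.

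For every Boolean query, the following facts are immediate.

- **(F1)** All scores lie in $[-M,M]$.
- **(F2)** An arc point into layer $t$ has score $w+t/T$ if both endpoints are marked. Otherwise its score is at most $(1+1/w)(w-1)<w$.
- **(F3)** Padding points have score at most $w$. So do the stop points of any vertex with a marked successor.
- **(F4)** If $v$ is marked and has no marked successor, then a stop point or the final point of $v$ has score $M$.

Call the keys *separated* if $|\langle a_v,a_{v'}\rangle|\le w/20$ for all distinct $v,v'$.

**Lemma 1.** *The keys are separated with probability at least $1-1/W$.*

*Proof.* Keys in different layers are orthogonal. Two keys in the same layer choose the same coordinate in at least $b=w/20$ groups with probability at most $2^wg^{-b}\le W^{-4}$. There are at most $TW^2\le W^3$ such pairs. □

### C. The query distribution

Choose a path $v_0,v_1,\dots,v_T$ by $T$ independent fair coin flips. For $t\ge b$, the label of $v_t$ consists of the last $b$ flips, so $v_t$ is uniform in its layer.

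Let $\mathcal D_t$ be the distribution of a Boolean query that is uniform subject to marking $v_0,\dots,v_t$ and having last coordinate $+1$. By (F1), its inner products with all data points are nonnegative.

Define the *cuts* $\tau_i=(2i-1)b$ for $1\le i\le R$. The distribution $\mathcal D$ draws from $\mathcal D_T$ with probability $1-1/b$. Otherwise it draws from $\mathcal D_{\tau_i}$ for a uniformly random $i$.

Under $\mathcal D_T$, the *target* is the final point of $v_T$. Its inner product with the query is $2M$. Call the query *isolating* if every other inner product is at most $0.86\cdot2M$. The target is then the only $0.9$-approximate answer.

**Lemma 2.** *For random keys and $q\sim\mathcal D_T$, the query is isolating with probability at least $1-W^{-3}$.*

*Proof.* For a vertex $v$ off the path, $\langle q,a_v\rangle$ is a sum of $w$ independent uniform signs. By Hoeffding's inequality it exceeds $0.6w$ with probability at most $e^{-0.18w}\le W^{-5}$. There are at most $W^2$ such vertices.

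Suppose that this happens for none of them. Then their stop and final points have score at most $w$. The stop points on the path have score at most $w$ by (F3). Exit points have score $-M$, and arc and padding points have score at most $w+1$. So every point except the target has inner product at most $M+w+1<0.86\cdot 2M$. □

## V. Exact MIPS Based on the Neighbor Graph

Let $\Delta=2w^2+6$. The entry set consists of $B(v_0)$ and the exit points.

**Lemma 3** (Neighbors). *Suppose that the keys are separated. In the $\Delta$-MIPS graph, the out-neighbors of the arc point of $v\to v'$ are exactly the other points of $B(v)\cup B(v')$.*

*Proof.* The arc point is a positive multiple of $a_v+a_{v'}$, so we may rank points by $\phi(p)=\langle a_v+a_{v'},p\rangle$.

Within the two bundles, an arc point has $\phi\ge\frac12(w-w/20)=0.475w$. A stop point has $\phi\ge w-2w/5$. A final or padding point has $\phi\ge w/2$.

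Outside the two bundles, a stop point has $\phi\le w/20+2w/5=0.45w$. An arc, final or padding point has $\phi\le0.07w$. An exit point has $\phi\le0$.

The two bundles share only the arc point itself. They therefore contain $2(w^2+4)-2=\Delta$ other points. □

**Theorem 1.** *If the keys are separated, greedy search on the $\Delta$-MIPS graph returns an exact answer to every Boolean query. It makes at most $T$ moves and computes $O(Tw^2)$ inner products.*

*Proof.* By (F1), it suffices to reach a point of score $M$. If the source is unmarked, an exit point has score $M$. So assume that the source is marked. All exit points then have score $-M$.

Call an arc *marked* if both its endpoints are marked. Let $v$ be a marked vertex in layer $t$. If it has no marked successor, the best score in $B(v)$ is $M$ by (F4). Otherwise, (F2) and (F3) show that the best points of $B(v)$ belong to marked arcs leaving $v$, and have score $w+(t+1)/T$.

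The search therefore starts at score $M$ or at a marked arc into layer $1$. Suppose that it is at a marked arc $v\to v'$ into layer $t$. By Lemma 3 it inspects $B(v)\cup B(v')$. No point of $B(v)$ improves on the current score $w+t/T$. The best point of $B(v')$ does improve on it, and it either has score $M$ or belongs to a marked arc into layer $t+1$. Hence score $M$ is reached within $T$ moves. □

Unrolling this search gives a fast but very large tree.

**Proposition 1.** *There is a tree with $O(2^Tw^2)$ nodes and $T+2$ levels on which a selective search answers every Boolean query exactly at cost $O(Tw\log d)$.*

*Proof.* Create a node for each path starting at the source. It stores the keys of the endpoint and its successors. Its children are the extensions of the path, and leaves holding the stop or final points of the endpoint. The root also has leaves for the exit points.

If the source is unmarked, visit an exit point of score $M$. Otherwise follow one marked successor at a time, for as long as possible, and apply (F4). □

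## VI. Lower Bounds for Trees

### A. Two tools

The first tool describes what a stored string reveals. A short string can be treated as fixing a few keys while leaving the others almost uniform.

Let $V$ be a set of vertices, and let $\nu$ be the uniform distribution on assignments $a$ of keys to $V$. Write $a_I$ for the restriction to $I\subseteq V$. A nonempty set $\mathcal B$ of assignments is *$(J,\theta)$-dense* if all its members agree on $J$ and

$$\nu(a_I=\alpha\mid\mathcal B)\le e^{\theta|I|}\,\nu(a_I=\alpha)\qquad\text{for all }I\subseteq V\setminus J\text{ and all }\alpha.$$

**Lemma 4** (Refinement). *Let $\mathcal B$ be $(J,\theta)$-dense, let $\sigma$ map $\mathcal B$ to binary strings, and let $\eta>0$. Then $\mathcal B$ has a partition such that $\sigma$ is constant on each part, and each part is $(J\cup I,\theta+\eta)$-dense for some $I\subseteq V\setminus J$. For every $y\ge0$, the parts with $\eta|I|>2|\sigma|+y$ have total measure at most $2e^{-y}\nu(\mathcal B)$.*

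*Proof.* Treat each value of $\sigma$ separately, starting with its preimage $Y$. While $Y$ is nonempty, choose an inclusion-maximal $I\subseteq V\setminus J$ for which some $\alpha$ satisfies

$$\nu(a_I=\alpha\mid Y)\ge e^{(\theta+\eta)|I|}\nu(a_I=\alpha).$$

The empty set qualifies, so such an $I$ exists. Remove $Y\cap\{a_I=\alpha\}$ from $Y$ and make it a part. If this part violated the required density on a set $I'$, then $I\cup I'$ would qualify, contradicting maximality.

The density of $\mathcal B$ gives

$$\nu(a_I=\alpha\mid Y)\le e^{\theta|I|}\nu(a_I=\alpha)\,\nu(\mathcal B)/\nu(Y).$$

Comparing the two inequalities yields $\nu(Y)\le e^{-\eta|I|}\nu(\mathcal B)$. So the first part with $\eta|I|>2|\sigma|+y$, together with all later parts for this string, has measure at most $e^{-2|\sigma|-y}\nu(\mathcal B)$. Finally, $\sum_\sigma e^{-2|\sigma|}\le2$. □

The second tool says that imposing random keys has little effect on the probability of a set of queries that is not extremely small.

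**Lemma 5** (Sampling). *Let $f:\{\pm1\}^{mg}\to[e^{-\kappa},1]$, with the coordinates split into $m$ groups of size $g$. Let $\alpha$ consist of one independent uniform literal from each group. Let $f[\alpha]$ be the average of $f$ over the points satisfying $\alpha$. Then*

$$\mathbb E_\alpha\, f[\alpha]^r\le(1+2^r\kappa/g)^m\,(\mathbb E f)^r.$$

*Proof.* Consider the distribution with density $f/\mathbb Ef$. Its relative entropy from the uniform distribution is at most $\kappa$. Let $\beta_j$ be the mean of coordinate $j$ under it. Subadditivity of entropy and Pinsker's inequality give $\sum_j\beta_j^2\le2\kappa$.

Fixing coordinate $j$ to $\pm1$ multiplies the average of $f$ by $1\pm\beta_j$, and

$$\tfrac12\big((1+\beta_j)^r+(1-\beta_j)^r\big)\le1+2^{r-1}\beta_j^2.$$

Thus a random literal from one group multiplies the $r$-th power of the average by at most $1+2^r\kappa/g$ in expectation. The restricted function again takes values in $[e^{-\kappa},1]$, so we can repeat the argument for each remaining group. □

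We use $\kappa=2T$ and $m\le wT$. By the choice of $g$, the factor in Lemma 5 is then at most $e$.

### B. Selective search

Throughout this subsection, fix a selective rule and assign a tree to every choice of keys. Assume that each tree has at most $N\le2^T$ nodes and at most $h$ levels. Assume also that its expected cost is at most $L$ under each of $\mathcal D_{\tau_1},\dots,\mathcal D_{\tau_R}$. Put

$$\eta=\frac1{hT},\qquad K=3hT^2L.$$

**Known keys.** Fix a cut $\tau=\tau_i$. Call layers $0,\dots,\tau$ *early* and the others *late*. Fix the early keys, and let $V$ be the set of late vertices.

We apply Lemma 4 down the tree. The set of all assignments to $V$ is $(\emptyset,0)$-dense, and we regard it as the state of the root's parent. Partition it according to the root's string, and call the parts the *states* of the root.

A state of a node determines the strings on its root path, and hence its number of children. For each child separately, partition that state according to the child's string, again by Lemma 4. Continue in this way.

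For a given choice of keys, each node $u$ now has a state. It also has a set $I_u$ of vertices whose keys were newly fixed at $u$. Let $J_u$ be the union of these sets along its root path, and let $J_u^-$ be the union over its proper ancestors. The state of its parent is $(J_u^-,\theta)$-dense with $\theta\le h\eta=1/T$.

We do this for every cut, adding a superscript $(i)$ when needed. All these sets depend on the keys only, and not on the path or the query.

Call the keys *regular* if $\eta|I_u^{(i)}|\le2|\sigma_u|+2T$ for all $u$ and $i$. Apply the last statement of Lemma 4 to every parent state and each of its children. The expected number of violations is at most $2RNe^{-2T}\le1/W$. So the keys are regular with probability at least $1-1/W$. For regular keys,

$$1+|I_u^{(i)}|\le3hT^2(1+|\sigma_u|).\tag{1}$$

**Recovering a lost path.** The *near part* of the path for cut $i$ consists of the $v_t$ with $\tau_i<t<\tau_i+b$. Its *far part* consists of the $v_t$ with $t\ge\tau_i+b$. The far part always contains $v_T$.

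Let $H_u=I_u\cup\{v\}$ if $u$ holds the final point of a vertex $v$, and let $H_u=I_u$ otherwise. Let $E_i$ be the event that the keys are regular and some visited node $u$ satisfies both of the following for cut $i$:

- $J_u^-$ contains no late vertex of the path;
- $H_u$ meets the far part of the path.

**Lemma 6.** *For random keys and $q\sim\mathcal D_T$, we have $\Pr[E_i]\le2KW^{-1+1/r}$.*

*Proof.* Condition on the early keys, the early part of the path and the early blocks of $q$. Their joint distribution is the same under $\mathcal D_T$ and $\mathcal D_\tau$.

The late keys $a\sim\nu$ and the late part $x$ of the path are independent. Under $\mathcal D_T$, the late blocks of $q$ are uniform subject to the literals $a_x$ of the keys on $x$. Under $\mathcal D_\tau$, they are uniform and independent of $a$.

Let $A_u$ be the set of values of the late blocks for which $u$ is visited. It is determined by the address of $u$ and the state of its parent. Define

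$$f_u=\max(\mathbf 1_{A_u},e^{-2T}),\qquad \mu_u=\mathbb E f_u,\qquad Z_u=f_u[a_x]/\mu_u,$$

where the expectation defining $\mu_u$ is uniform. Given $a$ and $x$, node $u$ is visited under $\mathcal D_T$ with probability at most $\mu_uZ_u$.

Put $\Lambda=W^{1/r}$. Since $Z_u\le\Lambda+\Lambda^{1-r}Z_u^r$, a union bound shows that the conditional probability of $E_i$ is at most

$$\Lambda\,\mathbb E\Big[\mathbf 1_{\rm regular}\sum_u\mu_u\mathbf 1_{H_u\text{ meets the far part}}\Big]+\Lambda^{1-r}\,\mathbb E\Big[\sum_u\mu_uZ_u^r\,\mathbf 1_{x\cap J_u^-=\emptyset}\Big].\tag{2}$$

For the first term, fix $a$. Every far vertex is uniform in its layer, even given the early path. Hence $H_u$ meets the far part with probability at most $|H_u|/W$.

For the second term, fix an address $u$, a parent state $\mathcal B$ in which $u$ exists, and a path $x$ avoiding $J_u^-$. These determine $f_u$. The path has at most $T$ vertices, so by density the conditional distribution of $a_x$ is at most $e^{\theta T}\le e$ times the uniform distribution. Lemma 5 now gives $\mathbb E[Z_u^r\mid\mathcal B,x]\le e^2$.

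Since $\Lambda/W=\Lambda^{1-r}=W^{-1+1/r}$, expression (2) is at most

$$W^{-1+1/r}\Big(\mathbb E\Big[\mathbf 1_{\rm regular}\sum_u\mu_u|H_u|\Big]+e^2\,\mathbb E\sum_u\mu_u\Big).$$

Now $\mu_u$ is at most $e^{-2T}$ plus the conditional probability that $u$ is visited under $\mathcal D_\tau$. The terms $e^{-2T}$ contribute at most $Ne^{-2T}(TW+1)\le1$ to either sum.

Average over the conditioning. By (1) and the cost bound under $\mathcal D_\tau$, the two expectations are at most $K+1$ and $L+1$. Finally, $K+1+e^2(L+1)\le2K$. □

It remains to show that a small tree must lose the path at some cut.

**Theorem 2.** *Under the assumptions of this subsection, for random keys and $q\sim\mathcal D_T$,*

$$\Pr[\text{the cost is at most }L\text{ and the target is found}]\le N\Big(\frac KW\Big)^R+2RKW^{-1+1/r}+\frac1W.$$

*Proof.* The term $1/W$ accounts for irregular keys. Fix regular keys. Call a node *short* if the sum of $1+|\sigma|$ along its root path is at most $L$. By (1), a short node $u$ has $|J_u^{(i)}|\le K$ for every $i$.

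The near part for cut $i$ depends only on the coin flips at times strictly between $(2i-2)b$ and $2ib$. The $R$ near parts are therefore independent. Each of their vertices is uniform in its layer, so near part $i$ meets $J_u^{(i)}$ with probability at most $K/W$.

Consequently, except with probability $N(K/W)^R$, every short node $u$ has a cut $i$ whose near part avoids $J_u^{(i)}$. Assume that this holds.

Suppose that the cost is at most $L$ and a visited node $u^*$ holds the target. Then $u^*$ is short. Choose a cut $i$ whose near part avoids $J_{u^*}^{(i)}$, and consider the sets for this cut.

Let $u$ be the first node on the root path of $u^*$ for which $H_u$ meets the far part. It exists because $v_T\in H_{u^*}$. By the choice of $u$, the set $J_u^-$ avoids the far part. It also avoids the near part, because $J_u^-\subseteq J_{u^*}$. Thus $E_i$ occurs. Summing Lemma 6 over the $R$ cuts completes the proof. □

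### C. Priority search

We reduce priority search to selective search in two steps. Both use the following observation.

**Fact 1.** *Let $S$ be a set of nodes closed under taking ancestors. As long as no node of $S$ is pruned, the nodes of $S$ are opened in the same order as in an unpruned search on the subtree $S$.*

Indeed, the part of the frontier lying in $S$ is the frontier of the search on $S$. Whenever a node of $S$ is opened, it is the best node of that part.

**Lemma 7** (Removing pruning). *For every priority rule there is a priority rule without pruning that, on each isolating query, needs no more opened nodes to find the target.*

*Proof.* Give every node with $U<2M$ a priority below all other nodes. Let $S$ consist of the nodes whose entire root path has $U\ge2M$. Every node holding the target lies in $S$.

Until the target is found, the best inner product is at most $0.86\cdot2M$. Since $\epsilon\ge0.9$, the original search prunes no node of $S$ during this time. The new search opens $S$ before any other node, and by Fact 1 it does so in the same order. □

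The queue still makes different branches compete. We remove this dependence by giving every branch a common sample against which to compare itself.

**Lemma 8** (Removing the queue). *For every priority rule without pruning there is a selective rule with the following property. Consider any tree with $N$ nodes, $h$ levels and at most $s$ bits per node, and any integer $L_0\ge6d$. One can add a new root so that, on every Boolean query, the selective search visits the first $L_0$ nodes opened by the priority search. Its cost is*

$$O\big(L_0(s+1)+dh(s+\log N)(1+N/L_0)\big).$$

*Proof.* Running the priority search to exhaustion orders all nodes. Apply Fact 1 to the union of two root paths. It shows that the relative order of two nodes is determined by $q$ and their views.

Choose each node as a *sentinel* independently with probability $6d/L_0$. For a fixed query, Chernoff bounds show that each of the following fails with probability at most $e^{-2d}$:

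- fewer than $12d$ of the first $L_0$ nodes are sentinels;
- if $N\ge4L_0$, at least $12d$ of the first $4L_0$ nodes are sentinels.

With probability at least $1/2$, there are at most $12dN/L_0$ sentinels. A union bound over the $2^d$ queries gives one choice satisfying all these conditions.

Store the views of the sentinels in the new root. Each takes $O(h(s+\log N))$ bits. Visit a node exactly when fewer than $12d$ sentinels precede it. This is determined by $q$ and the node's view in the new tree. The visited old nodes form a prefix of the order, which contains the first $L_0$ nodes and has length at most $4L_0$. □

### D. The separation

**Theorem 3.** *Fix an integer $c\ge1$, a constant $\gamma\in(0,1)$, a selective rule and a priority rule. The datasets of Section IV have $d=O(\log^{3c+6}n)$ and $T=\Theta(\log^{c+1}n)$, and all their inner products with queries from $\mathcal D$ are nonnegative. For all but an $n^{-\Omega(1)}$ fraction of the keys, the following hold.*

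1. *Greedy search on the $\Delta$-MIPS graph, with $\Delta=O(\log^2n)$ and $O(\log^2n)$ fixed entry points, answers every Boolean query exactly using $O(T\log^2n)$ inner products.*

2. *Consider any tree with at most $2^{\gamma T/7}$ nodes and $n^{\gamma/2}$ levels. If the selective search has expected cost at most $n^{1-\gamma}$ under $\mathcal D$, it finds a $0.9$-approximate answer with probability $O(1/\log n)$ under $\mathcal D$.*

3. *Consider any tree with at most $n^{2-\gamma}$ nodes, $n^{\gamma/10}$ levels and $n^{\gamma/10}$ bits per node. The priority search finds a $0.9$-approximate answer among its first $n^{1-\gamma}$ opened nodes with probability $O(1/\log n)$ under $\mathcal D$.*

*Proof.* Part 1 follows from Lemma 1 and Theorem 1.

By Lemma 2 and Markov's inequality, for all but a $1/W$ fraction of the keys, a query from $\mathcal D_T$ is isolating with probability at least $1-1/b$. Also, $\mathcal D$ draws from $\mathcal D_T$ with probability $1-1/b$. For Parts 2 and 3 it therefore suffices to show that, under $\mathcal D_T$, the query is isolating and the target is found with probability $O(1/b)$.

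*Part 2.* Put $L=bRn^{1-\gamma}$. A tree satisfying the hypotheses has expected cost at most $L$ under each $\mathcal D_{\tau_i}$. Under $\mathcal D_T$, its cost exceeds $L$ with probability at most $2/(bR)$.

For every choice of keys, select a tree satisfying the hypotheses that maximizes the probability of the event in Theorem 2. Such a tree exists, since the one-node tree is admissible and this probability takes finitely many values. For large $b$,

$$K=n^{1-\gamma/2+o(1)}\le W^{1-\gamma/3},\qquad N(K/W)^R\le2^{\gamma T/7-\gamma T/6}.$$

Since $r\to\infty$, the bound of Theorem 2 is $W^{-\Omega(1)}$. By Markov's inequality, the maximum probability is at most $1/b$ for all but a $W^{-\Omega(1)}$ fraction of the keys. This proves Part 2 for all admissible trees at once.

*Part 3.* Apply Lemma 7, and then Lemma 8 with $L_0=\lceil n^{1-\gamma/2}\rceil$. We obtain a fixed selective rule and trees with at most $n^2$ nodes and $n^{\gamma/10}+1$ levels. Their cost on every Boolean query is at most $L=n^{1-3\gamma/10+o(1)}$.

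Hence $K\le W^{1-\gamma/6}$ for large $b$, and the bound of Theorem 2 is again $W^{-\Omega(1)}$. Selecting the best tree for each choice of keys and applying Markov's inequality finishes the proof. □

The constant $c$ is arbitrary, so Part 2 excludes any prescribed quasi-polynomial size. Together with Proposition 1, it determines the size needed to beat linear scan by a polynomial factor on these datasets. For selective search on trees of height $n^{o(1)}$, that size is $2^{\Theta(T)}$.

The factor $0.9$ comes from the requirement that inner products be nonnegative. If the last coordinate of every point is $-1.2w$ instead of $M$, the proof of Lemma 2 shows that only the target has a positive inner product. Parts 1 and 2 then hold with any positive approximation factor in place of $0.9$.

## VII. Conclusion

We gave datasets on which the plain neighbor graph answers every Boolean query exactly in polylogarithmic time, while selective and best-first tree searches need almost linear time, within the size and height limits of Theorem 3. Better splitting rules or tighter upper bounds cannot close this gap. The advantage of the graph is that exponentially many search histories can meet at one vertex. Together with the lower bound for graphs in [9], this shows that neither graphs nor partition based indexes dominate the other on all inputs.

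Three questions remain open. Our graph guarantee covers Boolean queries, and we do not know whether a similar separation exists with a graph that is exact on all of $\mathbb R^d$. Our bound for priority search stops at subquadratic size. Finally, level-by-level beam search lets branches interact repeatedly, and it lies outside both of our models.

## References

[1] H. Ma, J. Li, and Y. Zhang, "Reconsidering tree based methods for k-maximum inner-product search: The LRUS-CoverTree," in *ICDE*, 2024.

[2] P. Ram and A. G. Gray, "Maximum inner-product search using cone trees," in *KDD*, 2012.

[3] R. R. Curtin, P. Ram, and A. G. Gray, "Fast exact max-kernel search," in *SDM*, 2013.

[4] O. Keivani, K. Sinha, and P. Ram, "Improved maximum inner product search with better theoretical guarantee using randomized partition trees," *Machine Learning*, vol. 107, 2018.

[5] S. Morozov and A. Babenko, "Non-metric similarity graphs for maximum inner product search," in *NeurIPS*, 2018.

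[6] T. Laarhoven, "Graph-based time-space trade-offs for approximate near neighbors," in *SoCG*, 2018.

[7] L. Prokhorenkova and A. Shekhovtsov, "Graph-based nearest neighbor search: From practice to theory," in *ICML*, 2020.

[8] P. Indyk and H. Xu, "Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations," in *NeurIPS*, 2023.

[9] M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, and T. Suel, "On worst-case guarantees for graph-based nearest-neighbor search," arXiv:2610.38133, 2026.

[10] S. Khanna, A. Padaki, and E. Waingarten, "Learning partition trees for nearest neighbor search," arXiv:2607.09909, 2026.

[11] V. Pestov, "Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions," *Algorithmica*, vol. 66, 2013.

[12] A. Andoni, D. Croitoru, and M. Pătrașcu, "Hardness of nearest neighbor under L-infinity," in *FOCS*, 2008.

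[13] M. Pătrașcu, "Unifying the landscape of cell-probe lower bounds," *SIAM Journal on Computing*, vol. 40, 2011.

[14] A. Andoni and I. Razenshteyn, "Tight lower bounds for data-dependent locality-sensitive hashing," in *SoCG*, 2016.

[15] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," in *SODA*, 2017.

[16] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, vol. 19, 1999.

[17] E. Ben-Sasson, R. Impagliazzo, and A. Wigderson, "Near optimal separation of tree-like and general resolution," *Combinatorica*, vol. 24, 2004.

[18] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Communications of the ACM*, vol. 13, 1970.

[19] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *FOCS*, 2017.

[20] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *FOCS*, 2010.

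[21] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM Journal on Discrete Mathematics*, vol. 28, 2014.
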